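# Clustering of Lagrangian floats in the randomly forced Primitive Equations of the ocean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study floats drifting at a fixed depth in the three-dimensional viscous Primitive Equations, in a horizontally periodic layer with Dirichlet conditions. The forcing has two parts. The first is deterministic, smooth and bounded, with arbitrary size and time dependence. The second is a bounded random wind and heating of amplitude $\sigma\le1$, confined to an arbitrarily thin surface layer. It is renewed independently on unit time intervals and has a smooth density on sufficiently many modes.

We prove that the flow of the floats contracts areas exponentially, at a rate at least $c\sigma^2$, and that the order $\sigma^2$ is optimal. Consequently, every array of floats concentrates, in the long-time limit, on a set of dimension at most $2-c'\sigma^2$. If the deterministic forcing is one-periodic and the top Lyapunov exponent is non-zero, the stationary distribution of a float, given the history of the ocean, either is finitely supported or has the Kaplan–Yorke dimension. That dimension lies strictly between one and two.

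**Key-words:** Primitive Equations, Lagrangian observations, controllability, Lyapunov exponents, fractal dimension

## Introduction

Much of what is known about deep currents comes from floats, which drift with the horizontal velocity at a prescribed depth. Nodet [No08] formulated the assimilation of their positions as an optimal control problem for the Primitive Equations (PEs) and proved that an optimal control exists. Her experiments [No06, No08] recover the currents from a thousand floats followed for one month.

A float only measures the current where it happens to be. Over longer times, the value of an array therefore depends on where the floats go. Analyses of data assimilation typically require observation points that stay well spread [AOT], or use the fact that an incompressible flow keeps tracers uniformly distributed [CMT].

Floats, however, do not follow the vertical motion of the water, so their flow does not preserve area. Experiments on floating particles [SO], the theory of synthetic random flows [FGV] and simulations of depth-keeping particles [FDC] all suggest that they gather on fractal sets. Rigorous results are available when the velocity is white in time, or when the successive flow maps are independent [LJ, Ba, LY].

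The velocity of a fluid has memory, and memory can undo compression. For instance, the linear temperature equation without diffusion gives $\nabla_2\cdot U=\gamma^{-1}\partial_t\partial_z\theta$, an exact time derivative. For randomly forced fluid equations, the existing results concern volume-preserving particle flows in a unique statistical equilibrium, where they establish Lagrangian chaos [BBP1, CR, NZZ]. Ergodicity of the PEs themselves is studied in [BGN]. We know of no earlier proof that floats cluster in a solution of a randomly forced fluid equation.

In this paper we give such a proof for the model of [No08]. We add to an arbitrary smooth bounded forcing a bounded surface noise of amplitude $\sigma$, acting on sufficiently many modes. Areas then contract at a rate at least $c\sigma^2$, and the floats lose at least $c'\sigma^2$ in dimension. We assume no smallness of the Reynolds number, and no stationarity or ergodicity of the ocean.

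The proof has two main steps. First, in the linearized system, the surface forcing can change the compression felt by a deep float while leaving the final state of the ocean and the final position of the float almost unchanged. Second, this controllability yields a reverse Poincaré inequality that bounds a function as well as its gradient. That inequality makes a weighted transition operator contract in a single step.

Several ingredients come from earlier work.

- Square roots of Jacobians are used in the same way for products of random matrices by Virtser [Vi] and Goldsheid [Go].
- Gradient estimates obtained from approximate controls go back to Hairer and Mattingly [HM]. For bounded or localized noise, see [Sh, KNS].
- An adjoint equation with a source carried by a particle appears in [NZZ].
- For stochastic differential equations, Lyapunov exponents are related to a Fisher information in [BBP2].
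- Our lower bound on the entropy follows an idea of Burguet [Bu].

Section 1 contains the equations, the problem and the results. Section 2 gives the estimates we need for the PEs, and Section 3 proves the controllability property. Section 4 proves the contraction of areas, and Section 5 describes the distribution of the floats. Section 6 shows that the rate is optimal and gives examples.

## 1. Statement of the problem and main results

### 1.1 The forced Primitive Equations

Let $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ and $\Omega=\mathbb T^2\times(0,a)$, with horizontal variable $x$ and vertical variable $z$. The state $X=(U,\theta)$ consists of the horizontal velocity and the temperature. It solves

$$
\begin{cases}
\partial_tU-\nu\Delta U+(U\cdot\nabla_2)U+w\partial_zU+\alpha U^\perp+\nabla_2p=F_U,\\
\partial_t\theta-\nu\Delta\theta+U\cdot\nabla_2\theta+w\partial_z\theta+\gamma w=F_\theta,\\
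\partial_zp=\beta\theta,\qquad w=-\int_0^z\nabla_2\cdot U\,dz',\qquad X(0)=X_0,
\end{cases}\tag{1}
$$

with the boundary conditions

$$
X=0\ \text{ for } z\in\{0,a\},\qquad \int_0^a\nabla_2\cdot U\,dz=0.\tag{2}
$$

Here $\nabla_2$ is the horizontal gradient, while $\nabla$ and $\Delta$ are three-dimensional. The constants satisfy $\nu,\beta,\gamma>0$ and $\alpha\in\mathbb R$. This is the system of [No08] with a force $F=(F_U,F_\theta)$.

As in [No08], we measure horizontal and vertical regularity separately. Let $\Lambda=(1-\nabla_2\cdot\nabla_2)^{1/2}$ and $|u|_s=\|\Lambda^su\|_{L^2(\mathbb T^2)}$. For $s\in\mathbb Z$, set

$$
\begin{aligned}
\mathcal L_s&=L^2(0,a;H^s(\mathbb T^2))^3,\quad\text{with norm }\|\cdot\|_s\text{ and scalar product }(\cdot,\cdot)_s,\\
\mathcal H_s&=\{X\in\mathcal L_s:\ \textstyle\int_0^a\nabla_2\cdot U\,dz=0\},\\
\mathcal V_s&=\{X\in\mathcal H_s:\ \|\nabla X\|_s<\infty,\ X=0\text{ for }z\in\{0,a\}\}.
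\end{aligned}
$$

The norm of $\mathcal V_s$ is $\|\nabla X\|_s$. The embedding $\mathcal V_s\subset\mathcal H_s$ is dense and compact, and $\mathcal V_s\subset\mathcal H_{s+1}$. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ duality between the indices $s$ and $-s$.

We fix $m=5$, so that $H^m(\mathbb T^2)\subset C^3(\mathbb T^2)$. The space $\mathcal V_m$ is the space $\mathcal U^{m+1}$ of [No08].

### 1.2 The Lagrangian floats and the random forcing

Fix any level $z_0\in(0,a)$. A float launched at $x$ has position $\xi(t)=\Phi_t(x)$, where

$$
\frac{d\xi}{dt}=U(t,\xi,z_0),\qquad \xi(0)=x.\tag{3}
$$

The map $\Phi_t$ is a diffeomorphism of $\mathbb T^2$, with Jacobian

$$
J_t(x)=\det D\Phi_t(x)=\exp\int_0^t(\nabla_2\cdot U)(s,\xi(s),z_0)\,ds.
$$

Fix any $b\in(0,a)$. The noise acts in the layer $b<z<a$. Let $E_1\subset E_2\subset\cdots$ be finite-dimensional subspaces of $C_c^\infty((0,1)\times\mathbb T^2\times(b,a))^3$ whose union $E_\infty$ is dense in $L^2((0,1)\times(b,a);H^m(\mathbb T^2))^3$. The force is

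$$
F(n-1+t)=f_n(t)+\sigma\eta_n(t),\qquad 0<t<1,\quad n\ge1.
$$

We write $C^k$ for $C^k([0,1]\times\overline\Omega)^3$. Given $R>0$ and $N\geq1$, we assume:

- **(H1)** The data $X_0$ and $f_n$ are deterministic, with $\|\nabla X_0\|_m\le R$, $X_0\in\mathcal V_m$ and $\|f_n\|_{C^6}\le R$. The amplitude satisfies $0<\sigma\le1$.
- **(H2)** The $\eta_n$ are independent random elements of $E_N$. They have a common $C^2$ density $\rho$, supported in the interior of the ball $\mathcal B_N=\{\eta\in E_N:\|\eta\|_{C^6}\le R\}$.

All constants may depend on $a,b,z_0,\nu,\alpha,\beta,\gamma$ and on the spaces $E_N$.

### 1.3 Statement of the problem and main results

Let $\mu_0$ be a deterministic probability measure describing the launch positions. It may be the uniform measure, or the empirical measure of $M$ floats. At time $t$ the array is described by $\mu_t=(\Phi_t)_*\mu_0$.

**Problem 1.** *Does the array $\mu_t$ remain a representative sample of the plane $z=z_0$? If it does not, how fast does it degenerate, and onto what sets?*

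Our main result is the following.

**Theorem 1.** *For every $R>0$ there is $N_0$ with the following property. For every $N\ge N_0$ and every density $\rho$ as in (H2), there are $c,C>0$ such that, under (H1) and (H2),*

$$
\mathbb E\,J_t(x)^{1/2}+\mathbb E\,\frac{J_t(x)^{1/2}}{|D\Phi_t(x)v|}\ \le\ \frac C\sigma\,e^{-c\sigma^2t}\tag{4}
$$

*for all $t\ge0$, all $x\in\mathbb T^2$ and all unit vectors $v$. The constants do not depend on $\sigma$, $X_0$ or $(f_n)$. In particular, for every launch position, almost surely,*

$$
\limsup_{t\to\infty}\frac1t\int_0^t(\nabla_2\cdot U)(s,\xi(s),z_0)\,ds\le-2c\sigma^2.\tag{5}
$$

The first term in (4) says that an infinitesimal patch of floats loses its area. The second says that the patch becomes a filament. The horizontal mean of $\nabla_2\cdot U$ vanishes at all times, so (5) is a permanent sampling bias. The power $\sigma^2$ cannot be improved (Proposition 7).

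**Theorem 2.** *Under the assumptions of Theorem 1, there are $c',C'>0$, independent of $\sigma$, $X_0$, $(f_n)$ and $\mu_0$, such that the following holds with $\delta=c'\sigma^2$. Divide $\mathbb T^2$ into $k^2$ equal square cells, and let $t\ge\log k$. There is a random union $G$ of at most $C'k^{2-\delta}$ cells such that*

$$
\mathbb E\,\mu_t(\mathbb T^2\setminus G)\le C'\sigma^{-1}k^{-\delta}.\tag{6}
$$

*Moreover, every limit in law of $\mu_t$ along a sequence $t\to\infty$ is almost surely carried by a set of Hausdorff dimension at most $2-\delta$.*

Thus $M$ floats occupy on average at most $C'(k^{2-\delta}+\sigma^{-1}Mk^{-\delta})$ cells, however they were launched. For fixed $\sigma$, occupying a given fraction of a fine grid takes at least a constant times $k^{2+\delta}$ floats. In an area-preserving flow, a constant times $k^2$ independent uniform floats would suffice.

We can say more when $f_n=f$ for all $n$. Let $\mathcal A$ be the closure in $\mathcal H_m$ of the set of states $X(n)$, $n\ge0$, reached from the ball of radius $R$ in $\mathcal V_m$ with forces of $C^6$ norm at most $2R$ on each unit interval. This set is compact (Proposition 1), and $(X(n),\xi(n))$ is a Markov chain on $\mathcal A\times\mathbb T^2$.

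An ergodic stationary measure $\mu$ of this chain defines a stationary process indexed by $\mathbb Z$. Let $\lambda_1\ge\lambda_2$ be the Lyapunov exponents of $D\Phi_n$ for this process. Let $\mathbf X=(X(n),\eta_{n+1})_{n\in\mathbb Z}$ be the history of the ocean. We denote by $\mu_{\mathbf X}$ the conditional law of $\xi(0)$ given $\mathbf X$.

**Theorem 3.** *Under the assumptions of Theorem 1, suppose that $f_n=f\in C^\infty$ for all $n$. The chain has finitely many ergodic stationary measures on $\mathcal A\times\mathbb T^2$. From every initial point, its empirical measure converges almost surely to one of them. Each of them has the following properties.*

1. *The exponents satisfy $\lambda_1+\lambda_2\le-2c\sigma^2$ and $\lambda_1-\lambda_2\ge2c\sigma^2$.*
2. *If $\lambda_1<0$, then $\mu_{\mathbf X}$ almost surely has finite support.*
3. *If $\lambda_1>0$, then almost surely, for $\mu_{\mathbf X}$-almost every $x$,*

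$$
\lim_{r\to0}\frac{\log\mu_{\mathbf X}(B(x,r))}{\log r}=1+\frac{\lambda_1}{|\lambda_2|}\in(1,2).
$$

Both signs of $\lambda_1$ occur (Section 6.2). We do not compute the dimension when $\lambda_1=0$. The number $N_0$ comes from a compactness argument and is not explicit.

## 2. Estimates for the Primitive Equations

Writing $p=p_0(t,x)+\beta\int_0^z\theta\,dz'$, we put (1) in the form

$$
\partial_tX-\nu\Delta X+L_0X+B(X,X)+(\nabla_2p_0,0)=F,
$$

where

$$
B(X,Y)=(U\cdot\nabla_2+w\partial_z)Y,\qquad L_0X=\Big(\alpha U^\perp+\beta\nabla_2\!\int_0^z\theta\,dz',\ \gamma w\Big).
$$

The pressure $p_0$ disappears when the equation is tested against elements of $\mathcal V_s$.

### 2.1 Uniform bounds

We use the global estimate of Cao and Titi [CT], in the version for Dirichlet conditions given in [GGHHK, Proposition 3.2 and Section 6]. It concerns the velocity equation without temperature or rotation. For an initial velocity in $H^1$ satisfying (2) and a force in $L^2((0,T)\times\Omega)$, there is a unique strong solution. Its norm in $L^\infty(0,T;H^1)\cap L^2(0,T;H^2)$ is bounded in terms of $T$ and the norms of these data.

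**Proposition 1.** *Let $k\ge0$ be an integer, and suppose that $\sup_t\|F(t)\|_k\le R$. If $\|X_0\|_{\mathcal V_0}\le R$, then (1)–(2) has a unique global strong solution, and $\|X(t)\|_{\mathcal V_k}\le C(k,R)$ for $t\ge k$. If $\|X_0\|_{\mathcal V_k}\le R$, this bound holds for all $t\ge0$.*

**Proof.** Local existence and uniqueness are classical [TZ], so we only need a priori bounds. Multiply the equations by $\gamma U$ and $\beta\theta$. The coupling terms cancel, and

$$
\frac12\frac d{dt}\big(\gamma\|U\|_0^2+\beta\|\theta\|_0^2\big)+\nu\big(\gamma\|\nabla U\|_0^2+\beta\|\nabla\theta\|_0^2\big)=\gamma\langle F_U,U\rangle+\beta\langle F_\theta,\theta\rangle.\tag{7}
$$

By Poincaré's inequality, $\|X(t)\|_0^2+\int_t^{t+2}\|\nabla X\|_0^2\le C$ uniformly in $t$.

The velocity solves the equation without temperature or rotation, with the force $F_U-\alpha U^\perp-\beta\nabla_2\int_0^z\theta$. This force is bounded in $L^2((t,t+2)\times\Omega)$. Every unit interval contains a time at which $\|\nabla X\|_0\le C$. Applying the quoted estimate from these times, and from time zero, we get

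$$
\|U(t)\|_{H^1}^2+\int_t^{t+1}\|U\|_{H^2}^2\le C.\tag{8}
$$

Next we use the usual anisotropic estimate

$$
\|B(X,Y)\|_0^2\le C\|U\|_{H^1}\|U\|_{H^2}\|Y\|_{H^1}\|Y\|_{H^2}.
$$

It follows by placing $(U,w)$ in $L^\infty_zL^4_x$ and $\nabla Y$ in $L^2_zL^4_x$. Testing the temperature equation with $-\Delta\theta$ and applying the uniform Gronwall lemma gives (8) for $\theta$.

Now let $Y$ be a horizontal derivative of $X$ of order $j\le k$. Differentiate the equation and test it with the hydrostatic Stokes operator applied to $Y$. This gives

$$
\frac d{dt}\|\nabla Y\|_0^2+c\|Y\|_{H^2}^2\le C\big(1+\|X\|_{H^1}^2\|X\|_{H^2}^2\big)\|\nabla Y\|_0^2+C\|g\|_0^2.
$$

Here $g$ consists of a derivative of $F$ and of terms $B(Y',Y'')$, where $Y'$ and $Y''$ have order at most $j-1$. The computation is justified by horizontal difference quotients.

Suppose that (8) holds for $t\ge j-1$ for all horizontal derivatives of order less than $j$. Then $\|g\|_0^2$ and $\|\nabla Y\|_0^2$ have bounded integrals over unit intervals in that range. The uniform Gronwall lemma gives (8) for $Y$ when $t\ge j$. If $X_0\in\mathcal V_k$, the ordinary Gronwall lemma covers the initial interval. $\Box$

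### 2.2 The linearized equations

For $Z\in\mathcal V_s$, with vertical velocity $w_Z$, we have $\sup_z(|Z(z)|_s+|w_Z(z)|_s)\le C\|\nabla Z\|_s$. For $k\geq2$, multiplication by an element of $H^k(\mathbb T^2)$ is bounded on $H^s(\mathbb T^2)$ when $|s|\le k$. Hence

$$
\|B(X,Z)\|_s+\|B(Z,X)\|_s\le C\|\nabla X\|_m\|\nabla Z\|_s,\qquad |s|\le m.\tag{9}
$$

Writing $B$ in divergence form, we also obtain

$$
|(B(X,Y),Z)_m|\le C\|\nabla X\|_m\|Y\|_m\|\nabla Z\|_m.\tag{10}
$$

Let $X\in L^\infty(0,1;\mathcal V_m)$ be a solution, and set $LZ=L_0Z+B(X,Z)+B(Z,X)$. The linearized equation is

$$
\partial_tZ-\nu\Delta Z+LZ+(\nabla_2p_0',0)=\zeta.\tag{11}
$$

By (9), $L$ is bounded from $\mathcal V_m$ to $\mathcal L_m$, uniformly in time. The variational theorem of J.-L. Lions [LM] therefore solves (11) uniquely in

$$
\mathcal W=L^2(0,1;\mathcal V_m)\cap H^1(0,1;\mathcal V_m')\subset C([0,1];\mathcal H_m),
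$$

for $Z(0)\in\mathcal H_m$ and $\zeta\in L^2(0,1;\mathcal V_m')$. The dual $\mathcal V_m'$ is taken with respect to $\mathcal H_m$.

**Proposition 2.** *The map*

$$
(X_0,F,x)\mapsto\big(X(1),\Phi_1(x),D\Phi_1(x)\big)\in\mathcal H_m\times\mathbb T^2\times GL_2(\mathbb R)\tag{12}
$$

*is of class $C^1$ on an open subset of $\mathcal H_m\times L^2(0,1;\mathcal L_m)\times\mathbb T^2$ containing $\mathcal V_m\times L^\infty(0,1;\mathcal L_m)\times\mathbb T^2$. At the points of the latter set, its derivative with respect to $X_0$ is compact.*

**Proof.** By (10), $B$ is a bounded bilinear map from $\mathcal W\times\mathcal W$ to $L^2(0,1;\mathcal V_m')$. By (9) and Gronwall's lemma, solutions in $\mathcal W$ are unique. Proposition 1, the solvability of (11) and the inverse function theorem now show that $(X_0,F)\mapsto X\in\mathcal W$ is smooth near the data considered.

The trace $X\mapsto U(\cdot,\cdot,z_0)$ is bounded from $\mathcal W$ to $L^2(0,1;C^3(\mathbb T^2))$. The first claim follows from the differentiable dependence of (3) and its variational equation on their data.

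Finally, if $\zeta=0$ and $\|Z(0)\|_m\le1$, then $LZ$ is bounded in $L^2(0,1;\mathcal L_m)$. Parabolic smoothing bounds $Z(1)$ in $\mathcal V_m$, which is compactly embedded in $\mathcal H_m$. $\Box$

### 2.3 The adjoint equations

For $\Psi=(\Psi_U,\Psi_\theta)$, integration by parts gives $\langle\Psi,LZ\rangle=\langle L^*\Psi,Z\rangle$, where

$$
L^*\Psi=-B(X,\Psi)+\Big(-\alpha\Psi_U^\perp+(\nabla_2X)^{T}\Psi+\nabla_2\!\int_z^a(\gamma\Psi_\theta+\partial_zX\cdot\Psi)\,dz',\ \ -\beta\!\int_z^a\nabla_2\cdot\Psi_U\,dz'\Big).
$$

The non-local terms at level $z$ involve only the values of $\Psi$ above that level.

Set $n_s(z)^2=|\Psi(z)|_{s+1}^2+|\partial_z\Psi(z)|_s^2$. Then

$$
|L^*\Psi(z)|_s^2\le C\,n_s(z)^2+C\int_z^an_s(z')^2\,dz',\qquad -m\le s\le m-2.\tag{13}
$$

To see this, use $(U,w)\in L^\infty_zH^m_x$ for the transport term. The matrix $\nabla_2X\in L_z^\infty H_x^{m-1}$ acts boundedly on $H^{s+1}$. For the integrals, use $\partial_zX\in L^2_zH^m_x$ and the Cauchy–Schwarz inequality in $z'$.

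For these values of $s$, consider the backward problem

$$
-\frac d{dt}\langle\Psi,Z\rangle+\nu\langle\nabla\Psi,\nabla Z\rangle+\langle L^*\Psi,Z\rangle=\Gamma(t)Z\qquad\text{for all }Z\in\mathcal V_{-s}.\tag{14}
$$

Here $\Gamma$ is square integrable in time, with values in the continuous linear forms on $\mathcal V_{-s}$. After the substitution $Z=\Lambda^{2s}Z'$, Lions' theorem applies because of (13). For every final value $\Psi(1)\in\mathcal H_s$ there is thus a unique solution in $L^2(0,1;\mathcal V_s)\cap C([0,1];\mathcal H_s)$.

The same result holds in the subspaces $\mathcal V_s^-$ and $\mathcal H_s^-$ of elements that vanish for $z>z_0$, with test functions in $\mathcal V^-_{-s}$.

## 3. Controllability of a float from the surface

In this section we prove that the derivative of (12) with respect to the surface force has dense range. We first prove a unique continuation property, and then we treat the source that the float creates in the adjoint equation.

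### 3.1 Unique continuation in the vertical direction

**Proposition 3.** *Let $0\le z_1<b'<a$. Suppose that $\Psi\in L^2(0,1;\mathcal V_{-m})$ vanishes for $z>b'$. Suppose also that it satisfies (14), with zero right-hand side, for all $Z\in\mathcal V_m$ vanishing on $\{z\le z_1\}$. Then $\Psi=0$ for $z>z_1$.*

**Proof.** *Removal of the pressure.* Choose $\chi\in C_c^\infty(b',a)$ with integral one. For any $Z\in C_c^\infty(\mathbb T^2\times(z_1,a))^3$, the function $Z-(\chi\int_0^aZ_U\,dz,0)$ is an admissible test function. Both $\Psi$ and $L^*\Psi$ vanish on the support of $\chi$. Therefore

$$
\partial_t\Psi+\nu\Delta\Psi=L^*\Psi\qquad\text{for }z>z_1,
$$

in the sense of distributions. Put $Y=\Lambda^{-m}\Psi$ and $n(t,z)^2=|Y|_0^2+|\nabla Y|_0^2$. By (13),

$$
|(\partial_t+\nu\Delta)Y|_0^2\le Cn^2+C\int_z^an^2\,dz'\qquad\text{for }z>z_1.\tag{15}
$$

*A Carleman estimate.* This step uses the classical method for the heat operator; see for example [SS]. Fix $t_*\in(0,1)$ and $z_1<z_2<z_3<b'$. Let $\varphi=z^2-K(t-t_*)^2$. We take $K$ so large that the set $\{\varphi\ge z_2^2,\ 0\le z\le a\}$ stays away from $t=0$ and $t=1$.

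Let $u$ be smooth and compactly supported in $(0,1)\times\mathbb T^2\times(z_2/2,a)$, and set $v=e^{\tau\varphi}u$. Then $e^{\tau\varphi}(\partial_t+\nu\Delta)u=Sv+S'v$, where

$$
S=\nu\Delta+4\nu\tau^2z^2-\tau\partial_t\varphi,\qquad S'=\partial_t-4\nu\tau z\partial_z-2\nu\tau.
$$

In $L^2$ of space and time, $S$ is symmetric and $S'$ is skew-symmetric. Computing their commutator gives

$$
2(Sv,S'v)=8\nu^2\tau\|\partial_zv\|^2+\iint(32\nu^2\tau^3z^2-2K\tau)|v|^2.
$$

For large $\tau$, the quantity $\|Sv+S'v\|^2$ therefore controls $\|Sv\|^2+\tau^3\|v\|^2$. It also controls $\tau\|\nabla v\|^2$, because $\nu\|\nabla v\|^2\le\|Sv\|\|v\|+C\tau^2\|v\|^2$. Returning to $u$, we get

$$
\tau\iint e^{2\tau\varphi}\big(|u|^2+|\nabla u|^2\big)\le C\iint e^{2\tau\varphi}|(\partial_t+\nu\Delta)u|^2.\tag{16}
$$

*Conclusion.* Let $\chi_1$ be smooth, equal to zero below $z_2^2$ and to one above $z_3^2$. By mollification, (16) applies to $u=\chi_1(\varphi)Y$.

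Let $O=\{(t,z):\varphi>z_3^2,\ 0<z<a\}$. The weight increases with $z$. If $(t,z)\in O$ and $z<z'<a$, then $(t,z')\in O$ and the weight there is larger. Hence

$$
\iint_Oe^{2\tau\varphi}\int_z^an^2\,dz'\le a\iint_Oe^{2\tau\varphi}n^2.
$$

Outside $O$, the weight is at most $e^{2\tau z_3^2}$. Thus (15) and (16) give

$$
(\tau-C)\iint_Oe^{2\tau\varphi}n^2\le Ce^{2\tau z_3^2}.
$$

Letting $\tau\to\infty$, we find that $Y=0$ on $O$. Since $t_*$ is arbitrary and $z_3$ can be taken close to $z_1$, the proposition follows. $\Box$

### 3.2 Density of the reachable variations

**Proposition 4.** *At every point of $\mathcal V_m\times L^\infty(0,1;\mathcal L_m)\times\mathbb T^2$, the derivative of (12) with respect to $F$ maps $E_\infty$ onto a dense subspace of $\mathcal H_m\times\mathbb R^2\times\mathbb R^{2\times2}$.*

**Proof.** Let $(\psi,\pi_1,\Pi_1)\in\mathcal H_{-m}\times\mathbb R^2\times\mathbb R^{2\times2}$ annihilate the image. We must show that it is zero.

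*The adjoint problem.* The pair $(\xi,A)=(\Phi_t(x),D\Phi_t(x))$ solves

$$
\xi'=U(t,\xi,z_0),\qquad A'=D_xU(t,\xi,z_0)A.
$$

A variation $\zeta$ of the force produces the solution $Z$ of (11) with $Z(0)=0$. The corresponding variation $(\dot\xi,\dot A)$ solves the linearization of this differential system, with zero initial value and source $(Z_U,D_xZ_UA)$ evaluated at $(t,\xi(t),z_0)$.

Let $(\pi(t),\Pi(t))$ solve the homogeneous adjoint of that linear system, with final value $(\pi_1,\Pi_1)$. Then

$$
\pi_1\cdot\dot\xi(1)+\Pi_1:\dot A(1)=\int_0^1\langle g(t),Z_U(t,\cdot,z_0)\rangle\,dt,
$$

where

$$
\langle g(t),u\rangle=\pi(t)\cdot u(\xi(t))+\Pi(t):\big(Du(\xi(t))A(t)\big).
$$

The distribution $g(t)$ is supported at $\xi(t)$, and it is continuous in $t$ with values in $H^{-m}(\mathbb T^2)^2$.

Let $\Psi$ solve (14) with $s=-m$, $\Psi(1)=\psi$ and $\Gamma(t)Z=\langle g(t),Z_U(\cdot,z_0)\rangle$. By duality,

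$$
\int_0^1\langle\Psi,\zeta\rangle\,dt=\langle\psi,Z(1)\rangle+\pi_1\cdot\dot\xi(1)+\Pi_1:\dot A(1)=0\qquad\text{for all }\zeta\in E_\infty.
$$

So $\Psi=0$ for $z>b$. Proposition 3, with $z_1=z_0$ and $\max(b,z_0)<b'<a$, gives $\Psi=0$ for $z>z_0$.

*Regularity below the float.* We now know that $\Psi\in L^2(0,1;\mathcal V_{-m}^-)$. Elements of $\mathcal V_m^-$ have zero trace at $z_0$. Hence $\Psi$ solves the homogeneous backward problem in the lower layer.

Suppose that $\Psi\in L^2(0,t_1;\mathcal V_s^-)$ for every $t_1<1$, where $-m\le s\le0$. For almost every $t_1$ we have $\Psi(t_1)\in\mathcal H_{s+1}^-$. Solve the homogeneous problem backward from $t_1$ at the index $s+1$. By uniqueness at the index $-m$, this solution is $\Psi$. By induction,

$$
\Psi\in L^2(0,t_1;\mathcal V_1)\qquad\text{for every }t_1<1.
$$

*The source vanishes.* Choose $\chi\in C_c^\infty(0,a)$ with $\chi(z_0)=1$ and integral zero. For smooth $u(x)$, the function $Z=(\chi u,0)$ belongs to $\mathcal V_m$, and $\|\nabla Z\|_{-1}\le C|u|_0$. Use it in (14), multiply by $\vartheta\in C_c^\infty(0,1)$ and integrate in time. The regularity just proved gives

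$$
\Big|\int_0^1\vartheta(t)\langle g(t),u\rangle\,dt\Big|\le C_\vartheta|u|_0.
$$

Thus $\int\vartheta g\,dt$ is an $L^2$ function on $\mathbb T^2$. It is supported on the Lipschitz curve $\xi([0,1])$, which has zero area, so it vanishes.

Since $\vartheta$ is arbitrary, $g=0$ on $[0,1]$. As $A(1)$ is invertible, it follows that $\pi_1=0$ and $\Pi_1=0$. Proposition 3 now applies with $z_1=0$. It gives $\Psi=0$, and hence $\psi=0$. $\Box$

## 4. Contraction of areas

In this section we prove Theorem 1 in three steps. We choose controls uniformly, we derive a reverse Poincaré inequality, and we iterate it.

By Proposition 1, the set $\mathcal A$ lies in a closed ball $\mathcal K$ of $\mathcal V_m$. Let $\mathcal A'$ be defined like $\mathcal A$, but with initial states in $\mathcal K$. Then $\mathcal A\subset\mathcal K\subset\mathcal A'$. These three sets are bounded in $\mathcal V_m$ and compact in $\mathcal H_m$.

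Let $\mathcal F$ be the closure in $C^5$ of the ball of radius $2R$ in $C^6$. It is compact. Both $\mathcal A$ and $\mathcal A'$ are invariant under the time-one map for every force in $\mathcal F$. We shall prove (4) for all $X_0\in\mathcal A'$.

We treat the two terms of (4) together. With $A=D\Phi_1(x)$, define a map $T$ and a weight $\omega$ in the two cases as follows.

| Case | Point $q$ | Image $T(q,F)$ | Weight $\omega(q,F)$ | Fibres |
|---|---|---|---|---|
| (a) | $(X_0,x)$ | $(X(1),\Phi_1(x))$ | $(\det A)^{1/2}$ | $\{X_0\}\times\mathbb T^2$ |
| (b) | $(X_0,x,v)$ | $(X(1),\Phi_1(x),Av/\lvert Av\rvert)$ | $(\det A)^{1/2}/\lvert Av\rvert$ | $\{(X_0,x)\}\times\mathbb S^1$ |

The phase space is $\mathcal Q=\mathcal A'\times\mathcal N$, where $\mathcal N$ is the flat torus $\mathbb T^2$ or $\mathbb T^2\times\mathbb S^1$. Derivatives in $q$ are taken in $\mathcal H_m\times\mathcal N$. Each fibre $\Sigma$ carries its normalized Lebesgue measure.

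In both cases, $T(\cdot,F)$ maps $\Sigma$ diffeomorphically onto a fibre $\Sigma'$, with Jacobian $\omega^2$. In other words,

$$
\int_\Sigma\omega^2\,(h\circ T)=\int_{\Sigma'}h.\tag{17}
$$

Let $\bar\omega\ge1$ bound $\omega$ on $\mathcal Q\times\mathcal F$ in both cases. We set $\varepsilon=1/(4\bar\omega)$ and $\widehat T=(T,\log\omega)$.

### 4.1 Choice of the controls

**Proposition 5.** *There is $N_0$ such that, for each $N\ge N_0$, there is a constant $C_N$ with the following property. Let $q\in\mathcal Q$, $\|f\|_{C^6}\le R$ and $s\in[-1,1]$. Let $e$ be a tangent vector at $q$ with $|e|\le1$. Then there is a smooth map $\zeta:\mathcal B_N\to E_N$, of $C^1$ norm at most $C_N$, such that*

$$
\big|D\widehat T(q,f+\eta)\,(e,\zeta(\eta))+(0,s)\big|\le\varepsilon\qquad\text{for all }\eta\in\mathcal B_N.\tag{18}
$$

**Proof.** The map $\widehat T$ is the composition of (12) with a submersion. In case (a), multiplying $A$ by a scalar changes $\log\omega$. In case (b), a rotation changes the direction of $Av$ and preserves $\omega$, while a dilation along $Av$ preserves that direction and changes $\omega$. By Proposition 4, the space $D_F\widehat T(q,F)E_\infty$ is therefore dense.

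By Proposition 2, the operators $D_q\widehat T(q,F)$ are compact and depend continuously on $(q,F)$ in the compact set $\mathcal Q\times\mathcal F$. The vectors $D_q\widehat T(q,F)e+(0,s)$ thus lie in one compact set $\mathcal C$.

As $\zeta$ ranges over $E_\infty$, the open sets

$$
\{(q,F,y):\ |D_F\widehat T(q,F)\zeta+y|<\varepsilon/2\}
$$

cover $\mathcal Q\times\mathcal F\times\mathcal C$. A finite subcover involves a finite set $\mathcal Z$ of controls. We choose $N_0$ so that $\mathcal Z\subset E_{N_0}$ in both cases.

Let $N\ge N_0$. Take a smooth finite partition of unity $(\chi_i)$ on $\mathcal B_N$ with small supports, and a point $\eta^i$ in each support. Given $q,f,e,s$, choose $\zeta_i\in\mathcal Z$ for which the error in (18) at $\eta^i$ is less than $\varepsilon/2$.

The derivative $D\widehat T$ is uniformly continuous on $\mathcal Q\times\mathcal F$. If the supports are small enough, independently of $q,f,e,s$, the error stays below $\varepsilon$ on the support of $\chi_i$. By convexity, $\zeta=\sum_i\chi_i\zeta_i$ satisfies (18). $\Box$

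### 4.2 A reverse Poincaré inequality

Fix $N\ge N_0$, and let $\eta$ have density $\rho$. For $h$ of class $C^1$ near $\mathcal Q$, set

$$
Q_fh(q)=\mathbb E\big[\omega(q,f+\sigma\eta)\,h(T(q,f+\sigma\eta))\big],\qquad [h]=|h|+|Dh|.
$$

The function $Q_fh$ is again of class $C^1$ near $\mathcal Q$.

**Proposition 6.** *There is $C_0\ge1$, independent of $\sigma$, $f$ and $h$, such that at every point of $\mathcal Q$,*

$$
[Q_fh]\le\varepsilon\,Q_f[h]+\frac{C_0}\sigma\Big(\mathbb E\big[\omega^2(h\circ T)^2\big]-(Q_fh)^2\Big)^{1/2}.\tag{19}
$$

**Proof.** Fix $q,e,s$ as in Proposition 5. Write $\zeta=\zeta(\sigma\eta)$ and $W=\omega\,(h\circ T)$, with everything evaluated at $(q,f+\sigma\eta)$. Let $(e',s')=D\widehat T(e,\zeta)$. By (18), we have $|e'|\le\varepsilon$ and $|s'+s|\le\varepsilon$.

The chain rule gives

$$
D_qW\,e+D_FW\,\zeta=\omega\,\big(s'h(T)+Dh(T)e'\big).
$$

Adding $sW$ and taking expectations, we obtain

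$$
D(Q_fh)e+sQ_fh=\mathbb E\big[\omega\big((s'+s)h(T)+Dh(T)e'\big)\big]-\mathbb E[D_FW\,\zeta].\tag{20}
$$

The first term on the right is at most $\varepsilon Q_f[h]$ in absolute value.

In the second term we integrate by parts in $\eta\in E_N$:

$$
\mathbb E[D_FW\,\zeta]=-\frac1\sigma\,\mathbb E[W\Upsilon],\qquad \Upsilon=\frac{\operatorname{div}_\eta(\rho\zeta)}\rho.
$$

The variable $\Upsilon$ has mean zero. A non-negative $C^2$ function with compact support satisfies $|\nabla\rho|^2\le2\|D^2\rho\|_\infty\,\rho$. Together with the $C^1$ bound on $\zeta$, this gives $\mathbb E\Upsilon^2\le C_0^2$, uniformly in $\sigma,q,f,e,s$.

Hence $|\mathbb E[W\Upsilon]|\le C_0(\operatorname{Var}W)^{1/2}$, as in the Cramér–Rao inequality. Taking the supremum over $e$ and $s$ in (20) proves (19). $\Box$

The parameter $s$ is what places $|Q_fh|$, and not only its gradient, on the left of (19). It is available because the compression can be controlled separately from the state.

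### 4.3 End of the proof

*Decay in mean square.* Set $\kappa=\sigma^2/(2C_0^2)\le1$. Square (19) and use the Cauchy–Schwarz inequality together with $2\varepsilon^2\le\frac12$. After rearranging,

$$
(Q_fh)^2+\kappa[Q_fh]^2\le\mathbb E\Big[\omega^2\Big(h^2+\frac\kappa2[h]^2\Big)\circ T\Big].
$$

Since $[h]\ge|h|$ and $\kappa\le1$,

$$
h^2+\frac\kappa2[h]^2\le\Big(1-\frac\kappa4\Big)\big(h^2+\kappa[h]^2\big).
$$

Define $\mathcal E(h)=\sup_\Sigma\int_\Sigma(h^2+\kappa[h]^2)$, the supremum being over the fibres of $\mathcal Q$. Integrating over a fibre and using (17), we find

$$
\mathcal E(Q_fh)\le(1-\kappa/4)\,\mathcal E(h).\tag{21}
$$

Fix $n$, and put $h_0=1$ and $h_j=Q_{f_{n-j+1}}h_{j-1}$ for $1\le j\le n$. Write $\|h\|_*=\sup_\Sigma\|h\|_{L^2(\Sigma)}$ and $\varrho=(1-\kappa/4)^{1/2}\ge\sqrt3/2$. Since $\mathcal E(1)\le2$, inequality (21) gives

$$
\|h_j\|_*\le\sqrt2\,\varrho^j.
$$

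*Pointwise decay.* The fibres have dimension at most two. Averaging over a ball of radius $r\le1$ in a fibre gives

$$
\sup_{\mathcal Q}|h|\le r\sup_{\mathcal Q}[h]+Cr^{-1}\|h\|_*.\tag{22}
$$

Let $b_j=\sup_{\mathcal Q}[h_j]$. By (19),

$$
b_j\le\tfrac14b_{j-1}+C_0\bar\omega\,\sigma^{-1}\sup_{\mathcal Q}|h_{j-1}|.
$$

Use (22) with $r=\sigma/(4C_0\bar\omega)$. We get $b_j\le\frac12b_{j-1}+C\sigma^{-2}\varrho^{j-1}$, and therefore $b_j\le C\sigma^{-2}\varrho^j$. A second application of (22) gives

$$
\sup_{\mathcal Q}|h_n|\le C\sigma^{-1}\varrho^n.
$$

The weights multiply along a trajectory, and the $\eta_j$ are independent. Thus $h_n=\mathbb EJ_n^{1/2}$ in case (a), and $h_n=\mathbb E[J_n^{1/2}/|D\Phi_nv|]$ in case (b). This proves (4) at integer times, with $c=1/(16C_0^2)$.

By Proposition 1, the field $U(t,\cdot,z_0)$ is uniformly Lipschitz. The two random variables in (4) therefore change by a bounded factor within a unit interval, and (4) holds for all $t$.

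Finally, for every $\epsilon>0$, the probabilities of the events $\{J_n^{1/2}>e^{-(c\sigma^2-\epsilon)n}\}$ are summable. The Borel–Cantelli lemma gives (5). $\Box$

## 5. Distribution of the floats

In this section we prove Theorems 2 and 3.

### 5.1 Concentration of an array

The field $U(t,\cdot,z_0)$ is uniformly bounded in $C^2$. Hence there is $D\ge e$ with the following property. If $n\ge1$ and $\phi$ is the flow map over a time interval of length at most $n+1$, then $\phi$, $\phi^{-1}$ and $\log\det D\phi$ are $D^n$-Lipschitz.

For bounded $k$ we can take $G=\mathbb T^2$ and enlarge $C'$. Otherwise, let $n\ge1$ be the largest integer with $D^{2n}\le k/9$. Since $t\ge\log k$, the integer $j=\lfloor t\rfloor-n$ is non-negative. Set

$$
\phi=\Phi_t\circ\Phi_j^{-1},\qquad G_0=\{x:\det D\phi(x)\le e^{-c\sigma^2n}\}.
$$

The measure $\mu_j$ and the state $X(j)\in\mathcal A$ are independent of the later noise. We condition on them, and apply (4) and Markov's inequality:

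$$
\mathbb E\,\mu_t(\mathbb T^2\setminus\phi(G_0))=\mathbb E\,\mu_j(\mathbb T^2\setminus G_0)\le C\sigma^{-1}e^{-c\sigma^2n/2}.
$$

Let $G$ be the union of the cells that meet $\phi(G_0)$. A cell has diameter less than $9/k\le D^{-2n}$. So $\phi^{-1}(G)$ lies within distance $D^{-n}$ of $G_0$, and $\det D\phi\le e^{1-c\sigma^2n}$ on $\phi^{-1}(G)$. Comparing areas, we see that $G$ contains at most $e^{1-c\sigma^2n}k^2$ cells.

Since $n\ge\log k/(2\log D)-C$, this proves (6), with $c'=c/(4\log D)$.

For a probability measure $\mu'$, let $\Delta_k(\mu')$ be the least mass that it leaves outside a union of at most $C'k^{2-\delta}$ closed cells. This function is lower semicontinuous for weak convergence. Any limit in law $\mu_\infty$ therefore satisfies $\mathbb E\Delta_k(\mu_\infty)\le C'\sigma^{-1}k^{-\delta}$.

It follows that $\sum_i\Delta_{2^i}(\mu_\infty)<\infty$ almost surely. By the Borel–Cantelli lemma, $\mu_\infty$-almost every point belongs to the optimal unions for all large $i$. The set of such points has Hausdorff dimension at most $2-\delta$. This proves Theorem 2. $\Box$

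### 5.2 Stationary regimes

From now on $f_n=f\in C^\infty$. Let $P$ be the Markov operator of the chain $q_n=T(q_{n-1},f+\sigma\eta_n)$, in either case (a) or case (b). The proof of Proposition 6, with weight one and $s=0$, gives

$$
\sup_{\mathcal Q}|DPh|\le\tfrac14\sup_{\mathcal Q}|Dh|+C_0\sigma^{-1}\sup_{\mathcal Q}|h|.\tag{23}
$$

The convex set $\mathcal K$ lies between $\mathcal A$ and $\mathcal A'$. Hence (23) bounds the Lipschitz constants of the functions $P^nh$ on $\mathcal A\times\mathcal N$. By density of the $C^1$ functions, the sequence $(P^nh)$ is equicontinuous there for every continuous $h$. The consequences below are classical [Ra], and we recall the argument.

*Finiteness.* By the mean ergodic theorem, the Cesàro means of $P^nh$ converge uniformly to an invariant function $P^\infty h$. Moreover, $h-P^\infty h$ lies in the closure of the range of $I-P$. If $\mu$ is ergodic, then $P^\infty h=\mu(h)$ on its support.

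Two distinct ergodic measures $\mu$ and $\mu'$ are mutually singular. So there is a $C^1$ function $h$ with $|h|\le1$ and $\mu(h)-\mu'(h)\ge1$. By (23), $P^\infty h$ is $2C_0/\sigma$-Lipschitz. The two supports are thus at distance at least $\sigma/(2C_0)$. By compactness there are finitely many ergodic measures $\mu^i$.

*Convergence.* We can write $P^\infty h=\sum_ip_i\,\mu^i(h)$. The functions $p_i$ are continuous and invariant, and $p_i=\delta_{ij}$ on the support of $\mu^j$. Each $p_i(q_n)$ is a bounded martingale, with some limit $p_i^\infty$.

By the law of large numbers for martingales, the time averages of $h-P^\infty h$ tend to zero. The empirical measure therefore converges to $\sum_ip_i^\infty\mu^i$. In particular, a subsequence of $(q_n)$ approaches one of the supports, so each $p_i^\infty$ is zero or one. Hence the empirical measure converges to $\mu^i$ with probability $p_i(q_0)$.

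*Exponents.* Fix an ergodic measure $\mu$ in case (a). Integrate (4) against $\mu$, apply Jensen's inequality, and use $|D\Phi_nv|\le\|D\Phi_n\|$. This gives

$$
\frac{\lambda_1+\lambda_2}2\le-c\sigma^2,\qquad \frac{\lambda_1+\lambda_2}2-\lambda_1\le-c\sigma^2,
$$

which is assertion 1.

We also need the following fact. From every initial point and for every unit vector $v$, almost surely on the event that the empirical measure tends to $\mu$,

$$
\frac1n\log|D\Phi_n(x)v|\longrightarrow\lambda_1.\tag{24}
$$

Indeed, on this event the empirical measure in case (b) tends to an ergodic measure $\tilde\mu$ that projects onto $\mu$. By the martingale law of large numbers, the left side of (24) tends to $\lambda=\int\mathbb E\log|Av|\,d\tilde\mu$.

The theorems of Birkhoff and Oseledets, applied to the chain with law $\tilde\mu$, show that $\lambda\in\{\lambda_1,\lambda_2\}$. Integrating the second term of (4) against $\tilde\mu$ gives $\lambda>(\lambda_1+\lambda_2)/2$. Hence $\lambda=\lambda_1$.

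### 5.3 Entropy and dimension

Let $\mathbf P$ be the law of the history $\mathbf X$ on the compact space $(\mathcal A\times\mathcal B_N)^{\mathbb Z}$. Let $\mathbf T$ be the map that shifts the history and applies the corresponding time-one flow map to $x$. It preserves the ergodic measure $\hat\mu=\mathbf P(d\mathbf X)\,\mu_{\mathbf X}(dx)$. We denote by $h_\mu$ its entropy relative to $\mathbf X$.

By Proposition 1, the time-one flow maps and their inverses are almost surely bounded in every $C^k$, by deterministic constants.

We use three known results on ergodic skew products over an invertible base, whose fibre maps are diffeomorphisms of a compact surface, bounded in $C^2$ together with their inverses.

- If $\lambda_1<0$, the conditional measures on the fibres have finite support [RW].
- The relative entropy is at most the sum of the positive exponents [BB].
- If $\lambda_2<0<\lambda_1$, the conditional measures have almost everywhere the local dimension $h_\mu(1/\lambda_1+1/|\lambda_2|)$. This is Young's formula [You] in its random version; see [LX] and [BRH, Section 6].

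The first result gives assertion 2. If $\lambda_1>0$, then assertion 1 gives $\lambda_2<-\lambda_1$. To obtain assertion 3, it remains to prove that $h_\mu\ge\lambda_1$.

*A volume estimate.* We use Yomdin's lemma for curves [Yom, Gr]. Call a map *$k$-bounded* if its derivatives of orders $1,\dots,k$ are bounded by one. Let $\mathsf c:[0,1]\to\mathbb R^2$ be $k$-bounded, and let the derivatives of orders $1,\dots,k$ of $g:\mathbb R^2\to\mathbb R^2$ be bounded by $D'\ge1$. Then the part of $g\circ\mathsf c$ inside a unit ball is covered by at most $c_k(D')^{1/k}$ reparametrized pieces that are again $k$-bounded. The constant $c_k$ depends only on $k$.

We apply this lemma successively to blocks of $j$ flow maps, lifted to $\mathbb R^2$, centred on a given orbit and magnified by a factor $1/r$. If $r$ is small in terms of $j$ and $k$, we can take $D'=D^j$. After $n$ steps the number of pieces is at most $C(c_kD^{j/k})^{n/j}$. Given $\epsilon>0$, we choose first $k$ and then $j$ so that this is at most $Ce^{\epsilon n}$.

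Let $\mathcal P$ be a finite partition of $\mathbb T^2$ into sets of diameter less than $r$, whose boundaries are null for the law of $\xi(0)$. Let $\mathcal P^n=\bigvee_{i<n}\mathbf T^{-i}\mathcal P$, and let $\mathcal P^n_{\mathbf X}$ be its trace on the fibre over $\mathbf X$.

Put $v_1=(1,0)$. Intersect an atom $\mathsf a$ of $\mathcal P_{\mathbf X}^n$ with a circle parallel to $v_1$. By the preceding bound, the image of this intersection under $\Phi_n$ has length at most $Ce^{\epsilon n}$. Fubini's theorem then gives

$$
\operatorname{Leb}\{x\in\mathsf a:\ |D\Phi_n(x)v_1|\ge e^{n(\lambda_1-\epsilon)}\}\le Ce^{-n(\lambda_1-2\epsilon)}.\tag{25}
$$

*The basin has positive area.* Let $\mathcal G$ be the set of pairs $(\mathbf X,x)$ whose empirical measures under $\mathbf T$ tend to $\hat\mu$. Under $\mathbf P\otimes\operatorname{Leb}$, the forward process is our Markov chain, started at $(X(0),x)$.

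The probability that its empirical measure tends to $\mu$ is a continuous function of the initial point, equal to one on the support of $\mu$. This event therefore has positive $\mathbf P\otimes\operatorname{Leb}$ measure. On this event, the martingale law of large numbers also gives the convergence of the averages of continuous functions of finitely many consecutive states and noises. Hence $\mathcal G$ has positive measure.

Let $\mathcal G_{\mathbf X}$ be the section of $\mathcal G$ over $\mathbf X$. The event $\{\operatorname{Leb}(\mathcal G_{\mathbf X})>0\}$ is shift invariant, so it has probability one. Let $\ell_{\mathbf X}$ be the normalized Lebesgue measure on $\mathcal G_{\mathbf X}$, and put $\ell=\mathbf P(d\mathbf X)\,\ell_{\mathbf X}(dx)$.

By (24), the growth condition in (25) holds on a set whose $\ell_{\mathbf X}$-measure tends to one. Conditioning on this set and using (25) and the concavity of the entropy $H$, we obtain

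$$
\liminf_n\frac1nH_{\ell_{\mathbf X}}(\mathcal P_{\mathbf X}^n)\ge\lambda_1-2\epsilon\qquad\text{almost surely}.
$$

By Fatou's lemma, the same lower bound holds for $\frac1nH_\ell(\mathcal P^n\mid\mathbf X)$.

*Passage to the limit.* The measures $\ell^n=\frac1n\sum_{i<n}\mathbf T^i_*\ell$ have marginal $\mathbf P$ and tend to $\hat\mu$. Cut $\{0,\dots,n-1\}$ into blocks of length $j$, as in Misiurewicz's proof of the variational principle [Mi]. Subadditivity and concavity give

$$
\frac1nH_\ell(\mathcal P^n\mid\mathbf X)\le\frac1jH_{\ell^n}(\mathcal P^j\mid\mathbf X)+\frac{2j}n\log\#\mathcal P.
$$

The conditional entropy given $\mathbf X$ is the infimum of the conditional entropies given finite partitions of the base with $\mathbf P$-null boundaries. Each of these converges along $\ell^n\to\hat\mu$, because the atoms of $\mathcal P^j$ have $\hat\mu$-null boundaries. Letting $n\to\infty$, we get

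$$
\lambda_1-2\epsilon\le\frac1jH_{\hat\mu}(\mathcal P^j\mid\mathbf X).
$$

Letting $j\to\infty$ gives $h_\mu\ge\lambda_1-2\epsilon$. Since $\epsilon$ is arbitrary, Theorem 3 is proved. $\Box$

## 6. Illustration

### 6.1 Optimality of the rate

**Proposition 7.** *Assume (H2), with $\mathbb E\eta_n=0$, and take $X_0=0$ and $f_n=0$. There is $C$ such that, for all small $\sigma$,*

$$
\mathbb EJ_n(x)^{1/2}\ge e^{-C\sigma^2n}\qquad\text{for all }n\ge1\text{ and }x\in\mathbb T^2.
$$

**Proof.** The operator $\Lambda^m$ commutes with the linear part of the equations. Thus (7) holds in $\mathcal H_m$, up to a non-linear term which (10) bounds by $C\|X\|_m\|\nabla X\|_m^2$. For small $\sigma$ it follows that

$$
\|X(t)\|_m^2+\int_t^{t+1}\|\nabla X\|_m^2\le C\sigma^2\qquad\text{for all }t\ge0.
$$

Let $Y^j$ be the response of the linear equations to $\eta_j$ alone. It is centred and vanishes before time $j-1$. For $n\ge j$, its norm in $L^2(n-1,n;\mathcal V_m)$ is at most $Ce^{-c_1(n-j)}$, with $c_1>0$.

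The difference $X-\sigma\sum_jY^j$ solves the linear equations with source $-B(X,X)$. By (10), it is $O(\sigma^2)$ in $L^2(n-1,n;\mathcal V_m)$, uniformly in $n$.

The position $\xi(j-1)$ is independent of $Y^j$, so $(\nabla_2\cdot Y^j_U)(t,\xi(j-1),z_0)$ has mean zero. Between the times $j-1$ and $n$, the float moves by at most $C\sigma(n-j+1)$. Therefore

$$
\Big|\mathbb E\int_{n-1}^n(\nabla_2\cdot Y_U^j)(t,\xi(t),z_0)\,dt\Big|\le C\sigma(n-j+1)e^{-c_1(n-j)}.
$$

Multiplying by $\sigma$ and summing, we get $|\mathbb E\log J_n|\le C\sigma^2n$. Jensen's inequality concludes the proof. $\Box$

### 6.2 Examples

Let $u(t,x)$ be a smooth one-periodic vector field on $\mathbb T^2$. Choose $\chi\in C_c^\infty(0,a)$ with integral zero and $\chi(z_0)=1$. Then $X^*=(\chi u,0)$ solves (1)–(2) for a smooth periodic force $f$, and its floats follow $u$.

If $u$ is divergence-free and there is no noise, then $J_t=1$ for all $t$. So the noise cannot be omitted from Theorem 1. Some richness of the noise is also needed: horizontally uniform data and forces only translate the array.

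Now start from $X^*(0)$ and add the noise. By (9), the difference $Z=X-X^*$ satisfies

$$
\frac12\frac d{dt}\|Z\|_m^2+\nu\|\nabla Z\|_m^2\le C(1+\|Z\|_m)\|\nabla Z\|_m^2+\sigma\|\eta_n\|_m\|Z\|_m,
$$

with $C$ independent of $\nu$. Take $\nu\ge4C$, choose $R$, $N$ and $\rho$ as in Theorem 1, and finally take $\sigma$ small. Then $Z=O(\sigma)$ in $L^2(n-1,n;\mathcal V_m)$, uniformly in $n$. All the time-one flow maps are therefore $C^1$-close to the period map of $u$.

If this period map has a hyperbolic sink, a contracting neighbourhood persists. Floats launched there reach a regime with $\lambda_1<0$, and assertion 2 of Theorem 3 applies.

The period map can also be chosen to have a Plykin attractor, since such an attractor is realized by a diffeomorphism isotopic to the identity. A trapping region and an expanding cone field then persist. Floats launched there reach a regime with $\lambda_1>0$, and $\mu_{\mathbf X}$ has the non-integer dimension given by assertion 3.
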